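# Composing Skill Learners: From Local to Global Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to solve a large Markov Decision Process (MDP) is to partition its state space and hand each class to a "black box" Reinforcement Learning (RL) algorithm. Existing guarantees need something that a black box does not supply, such as accuracy at every state, an exploratory distribution, an abstract model or a global function class. We show that, given a simulator, the black boxes alone suffice. Suppose each class has a skill learner and a policy evaluator that reach small *average* error from polynomially many episodes, for any entry distribution and any exit values. We introduce Exploring and Bootstrapping Skills (EBS), which turns them into a near-optimal policy for the whole MDP using polynomially many episodes. The state space is arbitrary and the skills may be misspecified. The guarantee concerns samples, as one step is an exhaustive search. We also prove that the statement fails if the simulator cannot reset to visited states. Composing $m$ learnable layers can then require a number of trajectories doubly exponential in $m$, and this growth is tight.

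## 1 Introduction

Hierarchical RL rests on the hope that a problem made of easy pieces is itself easy. Mankowitz, Mann and Mannor (2015) gave this hope a concrete form in Learning Skills via Bootstrapping (LSB). Their algorithm takes a partition of the state space into $m$ classes and two black boxes. One learns a skill inside a class, given values for the states where the class is left. The other evaluates policies and so produces those values. If each skill is within $\eta$ of optimal at every state of its class, the loss of LSB tends to at most $m\eta/(1-\gamma)^2$.

This leaves the cost of learning open. An RL algorithm in a continuous state space is accurate on average over its training distribution, not at every state. The right training distribution for one skill depends on the skills that precede it, and its exit values depend on the skills that follow it. We therefore ask: *if every Skill MDP can be learned and evaluated from polynomially many episodes, can the target MDP be learned from polynomially many episodes?*

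Earlier positive results require additional structure of one of four kinds.

1. *Finite subproblems* (Hauskrecht et al., 1998; Wen et al., 2020; Jonsson et al., 2026).
2. *A finite abstract model given in advance.* Cipollone et al. (2025) realize such a model with black-box local learners.
3. *A given exploratory distribution* (Bagnell et al., 2003).
4. *A known value class of bounded complexity*, together with bounded eluder dimension or coverability (Wang et al., 2020; Xie et al., 2023). The closest result of this kind is by Mhammedi et al. (2024), who use resets, realizability and coverability.

For Block MDPs, Rohatgi and Foster (2025) reduce exploration with resets to black-box regression. Our question is the corresponding statistical one for arbitrary MDPs and temporally extended skills.

**Contributions:** **(1)** Theorem 1 shows that local learnability implies global learnability when the simulator can reset to visited states. It assumes no function class, coverage condition or abstract model. **(2)** The algorithm behind it, EBS, obtains exploration from the skill learner and a test for novelty from the policy evaluator, although neither box was designed for that purpose. **(3)** Theorems 2 and 3 show that resets are essential. For layered partitions, the degree of the polynomial sample complexity is independent of $m$ with resets and is $2^{\Theta(m)}$ without them.

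## 2 Background

Let $M=\langle S,A,P,R,\gamma\rangle$ have a standard Borel state space, finitely many actions, rewards in $[0,1]$, discount $\gamma<1$ and start state $s_0$. All sets, functions and algorithms are assumed measurable. Policies may depend on history. We write $\rho f=\int f\,d\rho$, and $\delta_x$ is the point mass at $x$.

We treat discounting as stopping. After each pair $(s,a)$ the process stops with probability $1-\gamma$. It then ends in $\top$ with probability $R(s,a)$ and in $\bot$ otherwise. Thus

$$J^\pi:=\Pr{}^\pi(\text{the process ends in }\top)=(1-\gamma)V^\pi(s_0).$$

An algorithm **with resets** may restart the simulator at $s_0$ or at any state it has already visited. An **online** algorithm may restart only at $s_0$.

## 3 Skills and Black Boxes

Let $\mathcal P_1,\dots,\mathcal P_m$ be a known partition of $S$. Fix sets of *entry states* $X_i\subseteq\mathcal P_i$ whose union $X$ contains $s_0$ and receives every transition between different classes. The choice $X_i=\mathcal P_i$ is always allowed. Let $Y=X\cup\{\top,\bot\}$.

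**Definition 1.** A **skill** for class $i$ is a policy that runs until the process leaves $\mathcal P_i$ or stops. One such run is an **episode**, and its last point $y\in Y$ is its **exit**. We write $P_\sigma(x,\cdot)$ for the law of the exit of skill $\sigma$ started at $x$.

An **exit value** is a function $v:Y\to[0,1]$ with $v(\bot)=0$. Let $P_\sigma v(x)$ be its expectation under $P_\sigma(x,\cdot)$, and let $Tv(x)$ be the supremum of this expectation over all policies. The operator $T$ is monotone and subadditive, and it commutes with increasing limits. By convention, an episode started at $\top$ or $\bot$ exits at $\bot$ immediately.

**Definition 2.** In the **Skill MDP** $(\rho,v)$, each episode starts at a fresh $x\sim\rho$. The agent sees the trajectory and one reward bit drawn from $\mathrm{Bernoulli}(v(y))$, where $y$ is the exit.

Taking $v(\top)=1$ and $v=(1-\gamma)V$ on $X$ recovers the Skill MDP of LSB, up to scaling. Each class has a nonempty set $\Pi_i$ of permitted skills, which may be very simple.

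**Definition 3.** The skills have **approximation error** at most $\eta$ if $\sup_{\sigma\in\Pi_i}\rho P_\sigma v\ge\rho Tv-\eta$ for every $i$, every distribution $\rho$ on $X_i$ and every exit value $v$.

**Definition 4.** $M$ is **locally learnable** with sample complexity $n(\cdot)$ if each class $i$ has the following two algorithms. Their guarantees hold for every $\zeta\in(0,1)$ and every Skill MDP $(\rho,v)$ with $\rho$ on $X_i$. They see $\rho$ and $v$ only through episodes.

* The **skill learner** plays $n(\zeta)$ episodes, choosing a skill in $\Pi_i$ adaptively before each. It returns $\hat\sigma\in\Pi_i$ with $\mathbb E\,\rho P_{\hat\sigma}v\ge\sup_{\sigma\in\Pi_i}\rho P_\sigma v-\zeta$.
* The **policy evaluator** receives any $\sigma\in\Pi_i$ and $n(\zeta)$ episodes of it. It returns $g:X_i\to[0,1]$ with $\mathbb E\,\rho|g-P_\sigma v|\le\zeta$.

The boxes need only be correct for $M$, and different classes may use unrelated methods. Given arbitrary reward bits, a box must return some skill or function, but nothing is promised about it. No small value class need be known in advance. For example, the episodes themselves may reveal how entry states are to be decoded.

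The $m$ pairs of boxes can be merged into one pair that accepts any distribution on $Y$ and uses skills in $\Pi=\prod_i\Pi_i$ (Lemma 1). We call the merged boxes $\mathsf{Learn}(\rho,v,\zeta)$ and $\mathsf{Eval}(\sigma,\rho,v,\zeta)$. Each uses $N(\zeta)-1$ episodes, where

$$N(\zeta)=\lceil 2m\,n(\zeta/2)/\zeta\rceil+1 .$$

From now on, $\sup_\sigma$ ranges over $\Pi$.

## 4 Exploring and Bootstrapping Skills (EBS) Algorithm

EBS first builds a training distribution and then bootstraps skills on it. The first phase uses both boxes outside their intended roles.

**The learner explores.** Run $\mathsf{Learn}$ from $\rho$ at accuracy $\zeta$ with every reward bit set to zero, and then play its output once. Let $\Lambda_{\rho,\zeta}$ be the law of the skill used in a uniformly chosen one of these $N(\zeta)$ episodes. The exit of that episode has law

$$\rho^\zeta=\int\rho P_\sigma\,\Lambda_{\rho,\zeta}(d\sigma).$$

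A correct learner must look wherever a reward could be hidden, so $\rho^\zeta$ covers the exits of all skills (Lemma 2). Jin et al. (2020) use a zero-reward version of R-max in a similar way.

**The evaluator detects novelty.** Fix the evaluator's trajectories and run it on every possible string of reward bits. For each set $U$, the resulting list is likely to contain an approximation of $P_\sigma 1_U$, although $U$ was never specified. Running a learner on all labelings is a device from supervised learning (Hopkins et al., 2022).

EBS is given $\eta$ and $\varepsilon\in(0,1)$. With $\zeta_1=\varepsilon$ and $N_i=N(\zeta_i)$, it sets

$$D=\Big\lceil \big\lceil 3N_1/\varepsilon^2\big\rceil N_1/\varepsilon\Big\rceil,\qquad \zeta_2=\frac{\varepsilon^2}{2N_1},\qquad \alpha=\frac{\zeta_2}{8N_2},\qquad \tau=\frac{\alpha\varepsilon}{3D^2},\qquad \zeta_3=\frac{\alpha\tau}{6},$$

$$\kappa=\frac{\zeta_3}{4N_3},\qquad K=\Big\lceil\frac{72}{\kappa\varepsilon}\Big\rceil,\qquad \zeta_4=\frac{\kappa\varepsilon}{36K},\qquad c=3\eta+20\varepsilon .$$

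To *estimate* a quantity means to average fresh samples.

**Algorithm 1: $\mathsf{Separate}(\omega,\nu)$.** Start with $Z=\emptyset$, repeat steps 1–4 for $\lceil2/\alpha^2\rceil$ rounds, and return $Z$.

1. Let $\rho$ be $\omega$ with its mass on $Z$ moved to $\bot$. Draw $\sigma\sim\Lambda_{\rho,\zeta_2}$.
2. Collect the trajectories of $\sigma$ from $(\rho+\nu)/2$ that $\mathsf{Eval}$ needs at accuracy $\zeta_3$, and fix its random seed.
3. For each string $b$ of reward bits, let $g_b$ be the output of $\mathsf{Eval}$ and let $C_b=\{x\in X:g_b(x)\ge\alpha\}$. Estimate all $\rho(C_b)$ and $\nu(C_b)$ to within $\tau$, using one common sample from each distribution.
4. If some $b$ has estimates $\hat\rho(C_b)\ge2\alpha-\tau$ and $\hat\nu(C_b)\le2\tau$, add one such $C_b$ to $Z$.

**Algorithm 2: EBS.**

*Exploration.* Keep a list of distributions, the **core**, initially $(\delta_{s_0})$. Let $\nu$ denote the uniform mixture of the current core, and let $\bar\nu=(\delta_{s_0}+\nu^{\zeta_3})/2$. Repeat the following trial.

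1. Draw $x\sim\bar\nu$ and set $Z=\mathsf{Separate}(\delta_x^{\varepsilon},\nu)$.
2. Set $\sigma=\mathsf{Learn}(\delta_x,1_Z,\varepsilon)$ and estimate $P_\sigma1_Z(x)$ to within $\varepsilon$.
3. If the estimate is at least $\eta+13\varepsilon$, the trial succeeds and $P_\sigma(x,\cdot)$ joins the core.

Stop after $\lceil3\kappa^{-1}\ln(12D)\rceil$ consecutive failures, or after $D$ successes in total.

*Bootstrapping.* Set $V_0=1_{\{\top\}}$ and draw $K'$ uniformly from $\{0,\dots,K-1\}$. For $j=0,\dots,K'-1$:

4. **Filtering.** Define $\rho_j$ by the following sampler. Draw $x\sim\bar\nu$, run $\mathsf{Learn}(\delta_x,V_j,\varepsilon)$, and estimate the value of the returned skill at $x$ to within $\varepsilon$. Output $x$ if the estimate is at least $V_j(x)+c+\eta+2\varepsilon$, and $\bot$ otherwise.
5. **Skill update.** Set $\sigma_j=\mathsf{Learn}(\rho_j,V_j,\zeta_4)$.
6. **Policy evaluation.** Set $g_j=\mathsf{Eval}(\sigma_j,\bar\nu,V_j,\zeta_4)$ and $V_{j+1}=\max\{V_j,\,g_j-c\}$.

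Return $\varphi=\langle\mu,\Sigma\rangle$, where $\Sigma=(\sigma_j)_{j<K'}$ and $\mu(x)=\arg\max_j g_j(x)$. On entering a class at $x$, this policy runs $\sigma_{\mu(x)}$ until it exits. If $K'=0$, it uses any fixed skill.

The returned policy needs no simulator. Growing a core by resets follows Mhammedi et al. (2024), whose test for novelty uses a known value class. The charge $c$ per skill execution is a switching cost, as in Mann et al. (2014) and Harb et al. (2018).

## 5 Analysis of EBS

Let $L^\pi$ be the expected number of episodes, that is, visits to classes, that $\pi$ makes before the process stops. We always have $L^\pi\le1/(1-\gamma)$, and $L^\pi$ is much smaller when skills run for a long time.

**Theorem 1.** *Let $M$ be locally learnable, with approximation error at most $\eta$. With probability at least $3/4$, EBS returns a policy $\varphi$ such that, for every policy $\pi$,*

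$$J^\pi-J^\varphi\le(8\eta+44\varepsilon)\,L^\pi .$$

*The number of episodes is at most a universal polynomial in $N_4$. In particular, if $n(\zeta)\le(d/\zeta)^p$ with $d,p\ge1$, it is at most $(2md/\varepsilon)^{O(p^4)}$.*

The number of episodes depends on $S$, $A$ and $\gamma$ only through $n$, and each episode has expected length at most $1/(1-\gamma)$. Taking $\varepsilon=(1-\gamma)\varepsilon'/44$ gives $J^*-J^\varphi\le8\eta/(1-\gamma)+\varepsilon'$. So when $\eta=0$, polynomial local learnability implies polynomial global learnability.

The proof, given in the appendix, has three parts.

1. Local learnability limits the number of disjoint sets that can be reached in one episode with probability noticeably above $\eta$ (Lemma 3). Otherwise the boxes would recover more information about $v$ than their reward bits contain. This bounds the size of the core.
2. When exploration stops, every set that is rare under $\bar\nu$ lies inside a set that no policy can enter with probability above $O(\eta+\varepsilon)$ per episode (Lemmas 4–6).
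3. The states at which bootstrapping is inaccurate form such a rare set (Lemma 7).

The main difficulty is to keep the required accuracy from compounding. Exploring from a distribution dilutes its useful part, so the next class must be explored more accurately, which dilutes it further. Resets break this cycle, because each member of the core is the exit law of one skill from one state. As a result, four accuracies suffice however many classes a trajectory crosses.

Unlike the bound for LSB, the loss in Theorem 1 does not grow with $m$. The hypotheses of the two results are not nested, however. LSB needs accuracy at every state, but only for the exit values it encounters, and its conclusion covers all start states. EBS needs only average accuracy, but for all exit values.

## 6 Learning without Resets

Call a partition *layered* if $s_0\in X_1$ and every exit from class $h$ lies in $X_{h+1}\cup\{\top,\bot\}$, with the last class exiting only to $\top$ or $\bot$.

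**Theorem 2.** *There is an absolute constant $p$ with the following property. For every $m\ge3$ and every power of two $q\ge1$, there is a family of finite MDPs with $\gamma=1-1/(8m)$, a common layered partition into $m+2$ classes, and state-independent skills with $\eta=0$, such that:*

1. *one pair of boxes per class, with $n(\zeta)\le(2^mq/\zeta)^p$, is correct for the whole family;*
2. *any online algorithm with $\mathbb E J^\varphi\ge J^*-1/8$ on the whole family needs at least $(2q)^{2^{m-3}}/(4\sqrt m)-1$ trajectories.*

For $q=1$ and $d=2^m$, EBS uses $\mathrm{poly}(d)$ episodes, whereas every online algorithm needs $2^{\Omega(d)}$. For fixed $m$ and growing $q$, the degree of any online polynomial bound must be $2^{\Omega(m)}$. Jia et al. (2023) separate the two access models for agnostic policy learning. Here the skills are exactly optimal, and every Skill MDP is easy both to solve and to evaluate. The growth of the degree is tight.

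**Theorem 3.** *Suppose the partition is layered with $m$ classes, $\eta=0$, and the skill learners have $n(\zeta)\le(d/\zeta)^p$ with $d,p\ge1$. Then an online algorithm achieves $\mathbb EJ^\varphi\ge J^*-m^2\varepsilon$ from at most $(4md/\varepsilon)^{(p+2)^m}$ trajectories.*

## 7 Discussion

Two standard examples explain the remaining hypotheses of Theorem 1.

*The evaluator cannot be dropped.* Take a combination lock with two actions, in which each layer has a huge number of states, a random half of them good. The correct action at a good state leads to a uniformly random good state, and everything else leads to a uniformly random bad state. Each Skill MDP is then a two-armed bandit. The observed states reveal nothing about the combination, so $\Omega(2^m)$ episodes are needed even with resets. Krishnamurthy et al. (2025) prove a lower bound of this kind even for generative models.

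*The boxes must handle more than the value functions of actual policies.* In a binary tree with one rewarded leaf, every such value function is supported on one state per layer. The corresponding Skill MDPs are easy to solve and evaluate on average, but finding the leaf takes $\Omega(2^m)$ episodes.

Requiring all exit values is nevertheless a real restriction. When $\eta$ is small, Lemma 3 shows that it excludes noiseless continuous dynamics with infinitely many easily reached exit points.

EBS also has practical limitations. Its polynomial has large degree, and it may return many skills per class. Steps 3–4 of $\mathsf{Separate}$ search over exponentially many bit strings. If the boxes and their outputs run in polynomial time, this is an NP search and the only inefficient step. Rohatgi and Foster (2025) give cryptographic evidence that realizable regression does not suffice for efficient exploration in low-rank MDPs, which suggests that some such step is unavoidable. We have not proved this in our setting.

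## A Appendix

### A.1 Properties of the black boxes

**Lemma 1.** *There are boxes $\mathsf{Learn}$ and $\mathsf{Eval}$ that use $N(\zeta)-1$ episodes and satisfy the guarantees of Definition 4 for $\Pi$ and all distributions $\rho$ on $Y$. The output of $\mathsf{Eval}$ vanishes on $\top$ and $\bot$. Moreover, for every nonnegative measure $\lambda\le\rho$,*

$$\sup_\sigma\rho P_\sigma v\ge\int(Tv-\eta)\,d\lambda. \tag{1}$$

*Proof.* Run the $m$ local boxes side by side at accuracy $\zeta/2$. In each episode, play the tuple of skills they currently request, with an arbitrary skill for any learner that has finished. Pass the episode to the box of the class where it starts, if that box is unfinished. At the end, unfinished boxes return arbitrary outputs.

Both error criteria are sums over classes with weights $\rho(X_i)$, so finished boxes contribute at most $\zeta/2$ in expectation. Write $n=n(\zeta/2)$ and $N=N(\zeta)$. The expected weight of the unfinished classes equals the probability that an additional, $N$-th start falls in a class holding at most $n$ of the $N$ starts. At most $mn$ starts lie in such classes. By exchangeability, this probability is at most $mn/N\le\zeta/2$.

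For (1), use $\rho P_\sigma v\ge\lambda P_\sigma v$ and apply Definition 3 to the normalized restriction of $\lambda$ to each class. ∎

**Lemma 2.** *For all $\rho$, $\zeta$ and exit values $v$, we have $\sup_\sigma\rho P_\sigma v\le\zeta+N(\zeta)\,\rho^\zeta v$.*

*Proof.* Compare two runs of $\mathsf{Learn}$, each followed by one episode of its output. In both, draw a $\mathrm{Bernoulli}(v(y))$ bit at every exit $y$. The first run receives these bits and the second receives zeros. The runs can be coupled to agree until a drawn bit first equals one. Hence the probability that some drawn bit equals one is the same in both.

In the first run, the last episode alone makes this probability at least $\sup_\sigma\rho P_\sigma v-\zeta$. In the second, a union bound makes it at most $N(\zeta)\rho^\zeta v$. ∎

The selection step in the next proof is a finite form of the lemma of Rosenthal (1970).

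**Lemma 3.** *There do not exist disjoint sets $B_1,\dots,B_D\subseteq X$ and states $x_1,\dots,x_D$, not necessarily distinct, with $T1_{B_t}(x_t)\ge\eta+11\varepsilon$ for all $t$.*

*Proof.* Suppose they exist. Let $k=\lceil3N_1/\varepsilon^2\rceil$ and $\omega_t=N_1\delta_{x_t}^\varepsilon$, a measure of mass $N_1$. For a uniformly random $k$-subset $I$ of $\{1,\dots,D\}$,

$$\mathbb E\,\frac1k\sum_{t\in I}\ \sum_{s\in I\setminus\{t\}}\omega_t(B_s)\le\frac{k-1}{D-1}N_1\le\varepsilon .$$

Fix an $I$ for which this average is at most $\varepsilon$, and write $\operatorname{avg}$ for the average over $t\in I$.

Draw independent fair bits $(\xi_t)_{t\in I}$. Set $v=\sum_{t\in I}\xi_t1_{B_t}$ and $\rho=\operatorname{avg}\delta_{x_t}$. Let

$$\hat\sigma=\mathsf{Learn}(\rho,v,\varepsilon),\qquad g=\mathsf{Eval}(\hat\sigma,\rho,v,\varepsilon),\qquad u_t=P_{\hat\sigma}v(x_t).$$

By (1) with $\lambda=\operatorname{avg}\xi_t\delta_{x_t}$ and the learner's guarantee, $\mathbb E\operatorname{avg}u_t\ge5.5\varepsilon-\varepsilon=4.5\varepsilon$.

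If $\xi_t=0$, Lemma 2 gives $u_t\le\varepsilon+\sum_{s\in I\setminus\{t\}}\omega_t(B_s)$. Hence $\mathbb E\operatorname{avg}(1-\xi_t)u_t\le\varepsilon$. Since $2\xi_t-1=1-2(1-\xi_t)$, the evaluator's guarantee now yields

$$\mathbb E\operatorname{avg}(2\xi_t-1)\,g(x_t)\ge4.5\varepsilon-2\varepsilon-\varepsilon=1.5\varepsilon. \tag{2}$$

Generate each trajectory from the skill played and an independent seed. Condition on these seeds and on the seeds of the boxes, all of which are independent of $\xi$. Then $g$ is a function of fewer than $2N_1$ reward bits, so $(g(x_t))_{t\in I}$ lies in a fixed set $F\subseteq[0,1]^k$ with $|F|\le4^{N_1}$.

Massart's finite class lemma states that $\mathbb E\max_{f\in F}\operatorname{avg}(2\xi_t-1)f_t\le\sqrt{2\ln|F|/k}$. The right side is at most $\varepsilon$, which contradicts (2). ∎

### A.2 Proof of Theorem 1

**Episodes and estimates.** Since $N(\zeta)\ge1/\zeta$, each of $N_1,N_2,N_3,D,K,1/\alpha,1/\tau,1/\kappa$ is at most $N_4$. A sample from $\nu$ costs at most one reset and one episode. A sample from $\rho^\zeta$ or $\Lambda_{\rho,\zeta}$ costs $N(\zeta)$ samples from $\rho$ and $N(\zeta)$ episodes. These samplers are nested to constant depth, and evaluating $1_Z$ or $V_j$ costs no episodes.

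EBS makes at most $2^{N_3}\mathrm{poly}(N_4)$ estimates, each with tolerance at least $\tau$. By Hoeffding's inequality and a union bound, samples of size $O(\tau^{-2}(N_3+\ln N_4))$ keep all of them within tolerance except with probability $1/12$. The sets $C_b$ of one round share their samples, so the total number of episodes is $\mathrm{poly}(N_4)$.

If $n(\zeta)\le(d/\zeta)^p$, then $N(\zeta)\le(4md/\zeta)^{p+1}$. Each $1/\zeta_{i+1}$ is at most a universal polynomial in $N_i$, which gives the stated bound.

Below we analyze the *ideal run*, in which any estimate outside its tolerance is replaced by the true value. In particular, $\rho_j$ denotes the law of the ideal filter. The real and ideal runs coincide with probability at least $11/12$.

For $U\subseteq X$, define

$$G(U)=\{x\in X:T1_U(x)>\eta+\varepsilon\},\qquad H(U)=\{x\in X:T1_U(x)>2\eta+18\varepsilon\}.$$

Both maps are monotone and commute with increasing unions.

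**Lemma 4.** *Let $Z=\mathsf{Separate}(\omega,\nu)$.*

*(a) We always have $\nu(Z)\le\varepsilon/D^2$.*

*(b) For each fixed $U$ with $\sup_\sigma\nu P_\sigma1_U\le2\zeta_3$, with probability at least $3/4$ we have $\omega(G(U)\setminus Z)\le\varepsilon/N_1$.*

*Proof.* (a) An added set $C$ satisfies $\omega(C\setminus Z)=\rho(C)\ge2\alpha-2\tau\ge\alpha$ and $\nu(C)\le3\tau$. So at most $1/\alpha$ sets are added, and $\nu(Z)\le3\tau/\alpha=\varepsilon/D^2$.

(b) Call a round *open* if $\omega(G(U)\setminus Z)>\varepsilon/N_1$ when it begins. In an open round, apply (1) with $\lambda$ the restriction of $\omega$ to $G(U)\setminus Z$. This gives $\sup_\sigma\rho P_\sigma1_U\ge\varepsilon^2/N_1=2\zeta_2$. By Lemma 2, $\rho^{\zeta_2}(U)\ge8\alpha$. Hence, with probability at least $4\alpha$, the skill drawn in step 1 satisfies $\rho f\ge4\alpha$, where $f=P_\sigma1_U$. By hypothesis, $\nu f\le2\zeta_3$.

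One of the strings $b$ consists of the true bits $1_U(y)$. By Markov's inequality, with probability at least $1/2$ it satisfies $\rho|g_b-f|+\nu|g_b-f|\le4\zeta_3$. In that case

$$\rho(C_b)\ge\rho g_b-\alpha\ge3\alpha-4\zeta_3\ge2\alpha,\qquad \nu(C_b)\le\nu g_b/\alpha\le6\zeta_3/\alpha=\tau ,$$

so step 4 adds a set.

Each open round therefore adds a set with conditional probability at least $2\alpha$. At most $1/\alpha$ sets are added, so the expected number of open rounds is at most $1/(2\alpha^2)$. If the conclusion fails, all $\lceil2/\alpha^2\rceil$ rounds were open. By Markov's inequality this has probability at most $1/4$. ∎

Call the core **closed** if, for every $U\subseteq X$,

$$\bar\nu(U)\le2\kappa\quad\Longrightarrow\quad\bar\nu\big(H(G(U))\big)\le\kappa .$$

For any core, Lemma 2 and $\nu^{\zeta_3}\le2\bar\nu$ give

$$\bar\nu(U)\le2\kappa\quad\Longrightarrow\quad\sup_\sigma\nu P_\sigma1_U\le\zeta_3+4\kappa N_3=2\zeta_3. \tag{3}$$

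**Lemma 5.** *Fewer than $D$ trials succeed. With probability at least $11/12$, the final core is closed.*

*Proof.* Suppose $D$ trials succeed, with states $x_t$, sets $Z_t$ and added laws $q_t$. Then $q_t(Z_t)\ge\eta+12\varepsilon$. When $Z_t$ is built, the core has $t\le D$ members, so Lemma 4(a) gives $q_s(Z_t)\le\varepsilon/D$ for $s<t$. The sets $B_t=Z_t\setminus\bigcup_{t'>t}Z_{t'}$ are disjoint, and

$$T1_{B_t}(x_t)\ge q_t(B_t)\ge\eta+11\varepsilon.$$

This contradicts Lemma 3.

Now suppose the current core is not closed, and fix a set $U$ that witnesses this. A trial draws $x\in H(G(U))$ with probability more than $\kappa$. For such an $x$, (1) gives

$$\sup_\sigma P_\sigma1_{G(U)}(x)>\eta+18\varepsilon.$$

By (3) and Lemma 4(b), with probability at least $3/4$ we have $\delta_x^\varepsilon(G(U)\setminus Z)\le\varepsilon/N_1$. Lemma 2 then gives $\sup_\sigma P_\sigma1_{G(U)\setminus Z}(x)\le2\varepsilon$, and hence $\sup_\sigma P_\sigma1_Z(x)>\eta+16\varepsilon$. With probability at least $1/2$ the learner comes within $2\varepsilon$ of this supremum, and the trial succeeds.

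So each trial on a core that is not closed succeeds with probability at least $\kappa/3$. The chance of stopping at that core is at most $1/(12D)$, and at most $D$ cores occur. ∎

**Lemma 6.** *Suppose the final core is closed, and let $\theta=3\eta+19\varepsilon$. Every $U_0\subseteq X$ with $\bar\nu(U_0)\le\kappa$ lies in a set $B\subseteq X$ such that $s_0\notin B$ and $T1_B\le\theta$ on $X\setminus B$.*

*Proof.* Let $U_{j+1}=U_0\cup H(G(U_j))$. These sets increase, and closedness gives $\bar\nu(U_j)\le2\kappa$ by induction. Their union $U$ satisfies $\bar\nu(U)\le2\kappa$ and $H(G(U))\subseteq U$.

Put $B=U\cup G(U)$. A state $x\in X\setminus B$ lies in neither $G(U)$ nor $H(G(U))$, so

$$T1_B(x)\le T1_U(x)+T1_{G(U)}(x)\le(\eta+\varepsilon)+(2\eta+18\varepsilon)=\theta .$$

Since $\bar\nu(\{s_0\})\ge1/2>2\kappa$, we have $s_0\notin U$. Since $\nu\ge\delta_{s_0}/D$, (3) gives $\sup_\sigma P_\sigma1_U(s_0)\le2D\zeta_3\le\varepsilon$. By (1), $s_0\notin G(U)$. ∎

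Define the states where iteration $j$ could still improve, and those where its evaluation is wrong:

$$I_j=\{x\in X:TV_j(x)>V_j(x)+c+2\eta+5\varepsilon\},$$

$$E_j=\{x\in X:|g_j(x)-P_{\sigma_j}V_j(x)|>\varepsilon\}.$$

**Lemma 7.** *With probability at least $11/12$, the set $U_0=I_{K'}\cup\bigcup_{j<K'}E_j$ satisfies $\bar\nu(U_0)\le\kappa$.*

*Proof.* Condition on the core. Imagine that all $K$ iterations are run and that $K'$ is drawn afterwards. Let $a_j(x)$ be the probability that $x$ passes the filter, and let $\lambda_j=a_j\bar\nu\le\rho_j$.

If $a_j(x)>0$, then $TV_j(x)\ge V_j(x)+c+\eta+\varepsilon$. So (1) gives

$$\sup_\sigma\rho_jP_\sigma V_j\ge\lambda_j(V_j+c+\varepsilon).$$

If $x\in I_j$, then (1) gives $\sup_\sigma P_\sigma V_j(x)>V_j(x)+c+\eta+5\varepsilon$. The learner in the filter loses at most $2\varepsilon$ with probability at least $1/2$, and the estimate loses at most $\varepsilon$. Thus $a_j\ge1/2$ on $I_j$.

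The remaining mass of $\rho_j$ is at $\bot$, so $\rho_jP_\sigma V_j=\lambda_jP_\sigma V_j$. Using $\lambda_j\le\bar\nu$ and the guarantees of both boxes, we obtain, conditionally on the past,

$$\mathbb E\,\bar\nu(V_{j+1}-V_j)\ \ge\ \mathbb E\,\lambda_j(g_j-c-V_j)\ \ge\ \tfrac\varepsilon2\,\bar\nu(I_j)-2\zeta_4 .$$

The increments $\bar\nu(V_{j+1}-V_j)$ sum to at most one. Also $\mathbb E\,\bar\nu(E_j)\le\zeta_4/\varepsilon$ by Markov's inequality. Therefore

$$\mathbb E\,\bar\nu(U_0)\le\frac2{\varepsilon K}+\frac{4\zeta_4}\varepsilon+\frac{K\zeta_4}\varepsilon\le\frac\kappa{12}.$$

Another application of Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** With probability at least $3/4$, the real and ideal runs coincide, the final core is closed, and the conclusion of Lemma 7 holds. Let $B\supseteq U_0$ be given by Lemma 6, and write $V=V_{K'}$. Let $W^-$ and $W^+$ equal $V$ outside $B$, and let them equal $0$ and $1$ respectively on $B$. Both take the value $V(s_0)$ at $s_0$, one at $\top$ and zero at $\bot$.

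Take $x\in X\setminus B$ with $V(x)>0$, and let $j=\mu(x)$. Since $x\notin E_j$, $V_j\le V$ and $c=\theta+\varepsilon$,

$$W^-(x)=g_j(x)-c\le P_{\sigma_j}V(x)-\theta\le P_{\sigma_j}W^-(x).$$

The last step uses $V\le W^-+1_B$. At every other $x\in X$ we have $W^-(x)=0$. So under $\varphi$, $W^-$ is a bounded submartingale along successive exits until the process stops. Hence $J^\varphi\ge V(s_0)$.

Next take any $x\in X\setminus B$. Since $x\notin I_{K'}$,

$$TW^+(x)\le TV(x)+\theta\le V(x)+c+2\eta+5\varepsilon+\theta=W^+(x)+8\eta+44\varepsilon .$$

On $B$ we have $TW^+\le1=W^+$. So under any policy $\pi$, each episode raises the conditional expectation of $W^+$ by at most $8\eta+44\varepsilon$. Summing over episodes gives

$$J^\pi\le V(s_0)+(8\eta+44\varepsilon)L^\pi\le J^\varphi+(8\eta+44\varepsilon)L^\pi. \qquad ∎$$

### A.3 Proof of Theorem 2

The construction hides a key that is needed to stay in a shrinking sequence of good sets. Every Skill MDP in which the key matters leaks it, through either its entry distribution or its exit values. Online trajectories leak nothing until they guess the key or revisit an entry state.

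**The good sets.** Let $\psi_1=1/2$ and $\psi_{h+1}=\psi_h^2/q$, so that $\psi_h=q(2q)^{-2^{h-1}}$. Define the integer $\ell$ by $\psi_m=2^{-\ell}$. Then $m\le\ell\le2^mq$ and $2^{\ell/2}\ge(2q)^{2^{m-3}}$. Let $\Omega=\{0,1\}^\ell$.

For each $h\le m$ and each *key* $w\in\Omega$, we choose a set $\Gamma_{h,w}\subseteq\Omega$ of size $\psi_h2^\ell$. Say that a set $E\subseteq\Omega$ of size $k\ge1$ *points to* $w$ at layer $h$ if

$$|E\cap\Gamma_{h,w}|/k\ge\psi_h+\sqrt{2\ell/k}.$$

We claim the sets can be chosen so that every such $E$ points to fewer than $k$ keys at each layer. This is the usual counting argument for two-source extractors (Chor and Goldreich, 1988).

Choose the sets independently and uniformly. Fix $h$, $E$ and $k$ distinct keys. The moment generating function of a hypergeometric count is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). So Hoeffding's bound for $k^2$ trials applies to the sum of the $k$ counts, and $E$ points to all $k$ keys with probability at most $e^{-4\ell k}$. The union bound $m\sum_{k\ge1}4^{\ell k}e^{-4\ell k}<1$ proves the claim. Fix such sets for the whole family.

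**The family.** A member is specified by a key $w$ and by pads $r(h,x)\in\Omega$ for $h\le m$ and $x\in\Omega$. The action set is $\Omega$, and the skills are the constant actions. The classes are $\{s_0\}$, the layers $1,\dots,m$, and $\{\mathrm{win},\mathrm{lose}\}$. The last two states are absorbing. The reward is one at $\mathrm{win}$ and zero elsewhere.

The entry states of layer $h$ are the pairs $(h,x)$ with $x\in\Omega$. From $s_0$ the process moves to a uniform entry state of layer 1. Call action $a$ at $(h,x)$ a *hit* if $a=w$ and $x\in\Gamma_{h,w}$. Any action at $(h,x)$ leads to an intermediate state $(h,e,z,y)$ of the same layer, and from there to $y$. Its components are as follows.

* The flag $e$ is a fair bit. The share $z$ is $r(h,x)$ if $e=0$ and $r(h,x)\oplus w$ if $e=1$.
* For $h<m$, $y=(h+1,x')$, where $x'$ is uniform on $\Gamma_{h+1,w}$ after a hit and uniform on $\Omega$ otherwise.
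* For $h=m$, $y$ is $\mathrm{win}$ after a hit and $\mathrm{lose}$ otherwise.

Always playing $w$ shows that $J^*\ge\gamma^{2m+1}/2\ge1/4$.

**Approximation error and evaluators.** In the first and last classes, actions are irrelevant and there are at most two entry states, so averaging bits suffices. In layer $h$, only the first action matters, and

$$P_av(h,x)=\gamma^2\big(\bar v+\Delta\cdot1\{a=w,\ x\in\Gamma_{h,w}\}\big).$$

Here $\bar v$ is the mean of $v(y)$ without a hit, and $\bar v+\Delta$ is its mean after a hit. Either $w$ is optimal at every entry state or every other action is. Hence $\eta=0$.

For every $a$, the function $P_av$ is constant on the known set $\Gamma_{h,a}$ and on its complement. Averaging the bits on each of these two sets gives an evaluator using $O(\zeta^{-2})$ episodes.

**Learners.** Put $t=\zeta^3/(32q)$, $k=\lceil8\ell/t^2\rceil$ and $n_0=\lceil8k/t\rceil$. Then $\sqrt{2\ell/k}\le t/2$. By Chebyshev's inequality, an average of $k$ independent bits falls more than $t/2$ below its mean with probability at most $1/8$.

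The learner builds a list of actions, starting with two fixed distinct ones. If $2^\ell\le4n_0^2$, it lists all actions. Otherwise it repeats both of the following tests $\lceil8\ln(4/\zeta)\rceil$ times.

* *Entry test.* Play $k$ episodes. If their starts are distinct, list the keys to which they point at layer $h$. If two episodes have the same start and different flags, list the XOR of their shares, which is $w$.
* *Exit test, for $h<m$.* For each of the two fixed actions, play $n_0$ episodes and keep the first $k$ exits with reward bit one. If there are $k$ of them and they are distinct, list the keys to which they point at layer $h+1$.

It then plays each listed action $O(\zeta^{-2}\ln(\text{list size}))$ times and returns the empirically best one. This loses at most $\zeta/4$ in expectation against the best listed action. By the claim, each test lists $O(k)$ keys, so the total number of episodes is polynomial in $q\ell/\zeta$. It is therefore at most $(2^mq/\zeta)^p$ for an absolute $p$.

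If $\rho(\Gamma_{h,w})\le\zeta/2$ or $\Delta\le\zeta/2$, every action other than $w$ is within $\zeta/2$ of optimal, and the list contains such an action. Otherwise it suffices to show that, when $2^\ell>4n_0^2$, each repetition lists $w$ with probability at least $1/8$. The list then misses $w$ with probability at most $\zeta/4$.

*Case $\psi_h\le\zeta/4$.* This includes $h=m$, because $2^\ell>4n_0^2$. Here $\rho(\Gamma_{h,w})\ge\psi_h+t$. With probability at least $7/8$, a fraction at least $\psi_h+t/2$ of the $k$ starts lies in $\Gamma_{h,w}$. If those starts are distinct, they point to $w$. If two coincide, both episodes reach their intermediate states and show different flags with probability $\gamma^2/2\ge1/4$. So the entry test lists $w$ with probability at least $7/32$.

*Case $\psi_h>\zeta/4$.* Now $\psi_{h+1}\Delta>t$, and so $\bar v\ge\psi_{h+1}(\bar v+\Delta)\ge t$. One of the two fixed actions differs from $w$. Under that action, each episode has reward bit one with probability $\gamma^2\bar v\ge t/2$. The rewarded exits are independent, and each lies in $\Gamma_{h+1,w}$ with probability

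$$\psi_{h+1}(\bar v+\Delta)/\bar v\ge\psi_{h+1}+t.$$

The exit test can fail in three ways:

1. Fewer than $k$ exits are rewarded, although their expected number is at least $4k$.
2. The kept exits have a fraction below $\psi_{h+1}+t/2$ in $\Gamma_{h+1,w}$.
3. Two exits in layer $h+1$ coincide.

The first two events each have probability at most $1/8$ by Chebyshev's inequality. The third has probability at most $n_0^22^{-\ell}/2\le1/8$. This proves part 1.

**Online hardness.** Draw $w$ and all pads independently and uniformly. Suppose the algorithm uses at most $Q$ trajectories, and count one execution of its output as trajectory $Q+1$. We may let every trajectory run to $\mathrm{win}$ or $\mathrm{lose}$, since this only helps the algorithm.

Consider a null environment in which all entry states of the layers, all flags and all shares are independent and uniform, and every trajectory ends at $\mathrm{lose}$. On the first visit to $(h,x)$ in the real environment, the pad is fresh, so the flag and share are uniform and independent of $w$ and the past. The two environments can therefore be coupled to agree until some $(h,x)$ is visited twice or $w$ is played at some $(h,x)$.

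The null transcript is independent of $w$. So one of these two events occurs with probability at most

$$m\binom{Q+1}2 2^{-\ell}+m(Q+1)2^{-\ell}\le2m(Q+1)^22^{-\ell}.$$

If neither occurs, the last trajectory loses. Thus $\mathbb EJ^\varphi\ge1/8$ forces $Q+1\ge2^{\ell/2}/(4\sqrt m)$, which proves part 2. ∎

### A.4 Proof of Theorem 3

Let $C_1=1$ and $\rho_1=\delta_{s_0}$, and define

$$\varepsilon_h=\varepsilon/C_h,\qquad \rho_{h+1}=\rho_h^{\varepsilon_h},\qquad C_{h+1}=C_hN(\varepsilon_h).$$

By induction, an online algorithm can bring a running trajectory to a state with law $\rho_h$ using at most $C_h$ trajectories.

Let $d_h$ be the sub-probability law of the state at which an optimal policy enters class $h$. We claim that every $f:X_h\to[0,1]$, extended by zero, satisfies

$$d_hf\le(h-1)\varepsilon+C_h\,\rho_hf. \tag{4}$$

This holds for $h=1$. If it holds for $h$, then for $f$ on $X_{h+1}$, (1) with $\eta=0$ and Lemma 2 give

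$$d_{h+1}f\le d_hTf\le(h-1)\varepsilon+C_h\rho_hTf\le h\varepsilon+C_{h+1}\rho_{h+1}f .$$

Now learn backwards, as in Bagnell et al. (2003). For $h=m,\dots,1$, let $v_{h+1}(y)$ be the probability of ending in $\top$ from the exit $y$ under the skills already learned, with $v_{h+1}(\top)=1$. Set $\sigma_h=\mathsf{Learn}(\rho_h,v_{h+1},\varepsilon_h)$ and use it in class $h$. Continuing each trajectory with the later skills supplies the required reward bit.

Telescoping along the optimal policy gives

$$J^*-J^\varphi\le\sum_h d_h\big(Tv_{h+1}-P_{\sigma_h}v_{h+1}\big).$$

By (4) and the learner's guarantee, term $h$ has expectation at most $(h-1)\varepsilon+C_h\varepsilon_h=h\varepsilon$. The sum is at most $m^2\varepsilon$.

The algorithm uses at most $mC_{m+1}$ trajectories. Since $N(\zeta)\le(4md/\zeta)^{p+1}$, the numbers $y_h=4md\,C_h/\varepsilon$ satisfy $y_{h+1}\le y_h^{\,p+2}$. Hence $mC_{m+1}\le y_{m+1}\le(4md/\varepsilon)^{(p+2)^m}$. ∎
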